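# Bayesian Estimation of Latent Variables with Many Redundant Dimensions and Its Critical Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of hidden factors behind the data is unknown, a learning model is usually given more latent dimensions than it needs. The resulting error of Bayesian latent variable estimation has been analyzed for a fixed number $K$ of dimensions and a diverging sample size $n$. This paper asks how many redundant dimensions a given sample can tolerate. For two-layered Bayesian networks, we determine the free energy functions and the total errors up to $o(K)$, uniformly over all $n$. Although the model has exponentially many parameters, the error per data point vanishes at a sharp critical size $(\eta/d_0)K\ln K$. Here $\eta$ is the hyperparameter of the hidden nodes, and $d_0$ is the divergence from the true distribution to the prior predictive one. Beyond this size, for almost every true parameter, each redundant dimension adds a positive constant to the total error even when it is marginalized out. We give a variational formula for this constant. The known term of order $(\ln n)/n$ dominates the marginal-type errors only when $\ln n\gg K$.

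**Keywords:** unsupervised learning, Bayesian networks, free energy, phase transition, large deviations

## 1 Introduction

A two-layered Bayesian network explains $M$ observable nodes by $K$ independent hidden nodes. Estimating the hidden nodes is a form of clustering in which every data point receives $K$ labels. The true number $K^*$ of hidden nodes is rarely known, so it is natural to choose $K$ generously.

This choice makes the model singular. For a fixed singular model, the free energy grows as $\lambda\ln n$, where $\lambda$ is determined by algebraic geometry [14]. Yamazaki and Watanabe [16] bounded $\lambda$ for networks with several hidden nodes, and Rusakov and Geiger [12] treated one binary hidden node exactly. Bounds are also available for the variational free energy [13]. For mixtures, Rousseau and Mengersen [11] showed how the hyperparameter decides whether redundant components are emptied.

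Yamazaki [15] defined error functions for latent variables with redundant dimensions. The joint-type error requires the redundant nodes to take a fixed value, and the marginal-type errors sum them out. He expressed these errors as differences of free energy functions. For two-layered networks, he bounded the leading term of the joint-type error by $(K-K^*)\eta(\ln n)/n$, and he concluded that the number of redundant dimensions governs the accuracy.

It is then natural to ask how large this number may be for a given $n$. The results above do not answer the question, because their remainders depend on $K$ in an unspecified way and the model has $K+2^KM$ parameters. The closest result we know for a growing model concerns a one-dimensional label. Ishwaran and Zarepour [9] showed that a normal mixture with a uniform Dirichlet prior is inconsistent when its number of components grows too fast. The mechanism is the same as in our first phase: the prior averages over so many components that the data cannot move it. Sharp learning transitions have also been studied in wide neural networks [10]. To our knowledge, neither a critical sample size nor an expansion uniform in $n$ has been obtained for redundant latent dimensions.

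We obtain both. Every marginal-type free energy function has the form
$$\min\{dn,\ \eta K\ln K+cK+\lambda\ln n\}+o(K),$$
uniformly in $n$. The constants $d$ and $\lambda$ are explicit, and $c$ is the value of a variational problem. For almost every true parameter, $c$ increases strictly with each dimension added to the estimation target. The proof is a large deviation analysis of the prior. One ingredient is a Dirichlet-weighted mean, whose large deviations have been studied in [6, 7].

Section 2 describes the model and the error functions. Section 3 states the results, and Section 4 proves them. Sections 5 and 6 contain a discussion and conclusions.

## 2 Bayesian Estimation in Two-Layered Networks

This section recalls the setting of [15].

### 2.1 Model Settings

For $a\in[0,1]^j$ and $y\in\{0,1\}^j$, write $\pi_y(a)=\prod_k a_k^{y_k}(1-a_k)^{1-y_k}$. The learning model is
$$p(x,y|w)=\pi_y(a)f(x|b_y),\qquad f(x|b)=\pi_x(b),$$
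where $x\in\{0,1\}^M$, $y\in\{0,1\}^K$ and $w=(a,(b_y)_y)$. Under the prior $\varphi$, all coordinates are independent, with $a_k\sim\mathrm{Beta}(\eta,\eta)$ and $b_{ym}\sim\mathrm{Beta}(\eta_2,\eta_2)$.

The true model $q$ is a network of the same form with $K^*\ge1$ hidden nodes, and all coordinates of its parameter $(a^*,b^*)$ lie in $(0,1)$. The data are $n$ independent draws from it. The prior predictive distribution of one observation is $u(x)=2^{-M}$, and we assume that $q(x)$ is not this uniform distribution.

Throughout, $M$, $\eta$, $\eta_2$ and the true model are fixed, and $K\to\infty$. The letter $C$ denotes constants that do not depend on $n$ or $K$.

### 2.2 Error Functions and Free Energy Functions

The Bayesian estimate $p(Y^n|X^n)$ is proportional to $\int\prod_ip(x_i,y_i|w)\varphi(w)dw$. For $0\le t\le K^*$, let the target be $s=(y_1,\dots,y_t)$, and let $S^n$ collect its $n$ values. Define
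$$D_t(n)=\frac1nE\ln\frac{q(S^n|X^n)}{p(S^n|X^n)},\qquad F_t(n)=E\ln\frac{\prod_iq(x_i,s_i)}{\int\prod_ip(x_i,s_i|w)\varphi(w)dw},$$
where all other hidden nodes are summed out. The marginal-type errors $D_{r2}$ and $D_{r3}$ of [15] are $D_{K^*}$ and $D_t$ with $0<t<K^*$, respectively.

The joint-type error $D_{r1}$ and its free energy $F_C$ are defined in the same way with $t=K^*$, except that the redundant nodes are set to one instead of being summed out. Thus
$$nD_t(n)=F_t(n)-F_0(n),\qquad nD_{r1}(n)=F_C(n)-F_0(n).\tag{1}$$
The integral defining $F_C$ factorizes:
$$F_C(n)=F^*(n)+(K-K^*)\ln\frac{B(\eta,\eta)}{B(\eta+n,\eta)}.\tag{2}$$
Here $F^*(n)=\frac12(K^*+2^{K^*}M)\ln n+O(1)$ is the free energy of the regular complete-data model with $K^*$ hidden nodes [3]. The logarithm in (2) equals $\eta\ln n-\ln\{\Gamma(2\eta)/\Gamma(\eta)\}+O(1/n)$. The coefficient of $\ln n$ is therefore
$$\lambda_C=\tfrac12(K^*+2^{K^*}M)+(K-K^*)\eta,$$
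as found in [15]. It remains to analyze $F_t$.

## 3 Asymptotic Analysis for a Growing Number of Dimensions

We first define the constants of the expansion and then state the results.

### 3.1 The Cost per Dimension

Fix $t$. Let $\Delta$ be the set of conditional probability tables $p=(p(x|s))_{x,s}$, with the maximum norm $|\cdot|$. It is a product of $2^t$ simplices and has dimension $N=2^t(2^M-1)$. It contains the true table $q_t=(q(x|s))$ and the uniform table, which we also denote by $u$. Put
$$H(p)=\sum_{x,s}q(x,s)\ln\frac{q(x|s)}{p(x|s)},\qquad d_t=H(u),\qquad \lambda_t=\frac{t+N}{2},$$
and let $\kappa(p)=2^M\min_{x,s}p(x|s)$. Our assumptions give $d_0>0$ and $0<\kappa(q_t)<1$. The difference $d_t-d_0$ is the mutual information of $x$ and $s$.

For $b=(b_s)_s\in[0,1]^{2^tM}$, let $\mathbf f(b)=(f(x|b_s))_{x,s}\in\Delta$. Every vertex of $\Delta$ has this form. The symbols $\mathbf f$ and $\mathbf f_z$ denote independent copies of $\mathbf f(b)$ with $b$ drawn from the prior. Their mean is $u$.

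A *core* is a product distribution $\nu=(\pi_z(a))_{z\in\{0,1\}^j}$, where $j\ge0$ and $a\in[0,1]^j$. We call each $z$ a *cell*. For a core $\nu$ and $v\in\Delta$, define
$$\omega_\nu=\sum_z\nu_z\mathbf f_z,\qquad I_\nu(v)=\sup_\ell\left\{-\ln E\left[\Big(\frac{\ell(v)}{\ell(\omega_\nu)}\Big)^{\eta}\right]\right\}.\tag{3}$$
The supremum is over affine functions $\ell$ that are strictly positive on $\Delta$.

A *representation* of $p\in\Delta$ consists of a core $\nu$, a table of the form $h=\sum_z\nu_z\mathbf f(b_z)$, a number $\theta>0$ and a table $v\in\Delta$ such that
$$p=T(\theta,h,v):=e^{-\theta}h+\theta e^{-\theta}v+\{1-(1+\theta)e^{-\theta}\}u.\tag{4}$$
Its *cost* is $I_\nu(v)-\eta\ln\theta$. Let $\gamma_t(p)$ be the infimum of the costs of all representations of $p$, and define
$$c_t=c_*+\gamma_t(q_t),\qquad c_*=\eta\ln\frac\eta e-\ln\frac{2\Gamma(2\eta)}{\Gamma(\eta)}.$$

The cost has elementary bounds. For $0<\kappa(p)<1$, let $\theta_\pm(p)>0$ solve
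$$1-e^{-\theta_-}=\kappa(p)=1-(1+\theta_+)e^{-\theta_+}.$$
We will show that
$$-\eta\ln\theta_+(p)\le\gamma_t(p)\le-\eta\ln\theta_-(p).\tag{5}$$

### 3.2 Asymptotic Errors

**Theorem 1.** *For $0\le t\le K^*$, as $K\to\infty$,*
$$\sup_{n\ge1}\Big|F_t(n)-\min\{d_tn,\ \eta K\ln K+c_tK+\lambda_t\ln n\}\Big|=o(K).$$

For large $n$, the terms $\eta K\ln K$ cancel in the marginal-type errors. The next theorem shows that the linear terms generically do not.

**Theorem 2.** *Let $1\le t\le K^*$. Then $c_t\ge c_{t-1}$. Suppose that $q_t(x|s,0)\ne q_t(x|s,1)$ for all $x$ and all $s\in\{0,1\}^{t-1}$. When the other true parameters are held fixed, $c_t=c_{t-1}$ for at most one value of $a_t^*$. In particular, for Lebesgue-almost every true parameter,*
$$c_0<c_1<\dots<c_{K^*}.$$

Put $n_t=(\eta K\ln K+c_tK)/d_t$. Substituting Theorem 1 and (2) into (1) gives the following learning curves.

**Corollary 3.** *Suppose that $d_t>d_0$. Then $n_t<n_0$ for large $K$, and uniformly in $n$,*
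$$nD_t(n)=o(K)+\begin{cases}(d_t-d_0)\,n&(n\le n_t),\\ \eta K\ln K+c_tK-d_0n&(n_t\le n\le n_0),\\ (c_t-c_0)K+(\lambda_t-\lambda_0)\ln n&(n\ge n_0).\end{cases}$$
*Uniformly in $n\ge n_0$,*
$$nD_{r1}(n)=(\lambda_C-\lambda_0)\ln n-\eta K\ln K-\Big(c_0+\ln\frac{\Gamma(2\eta)}{\Gamma(\eta)}\Big)K+o(K).$$

The total marginal-type error thus rises to order $K\ln K$, falls back to $O(K)$, and then grows logarithmically.

For every sufficiently large fixed $K$, Theorem 1 also identifies the coefficient of $(\ln n)/n$ in the expansion of [15]. It is $\lambda_t-\lambda_0$, which does not depend on $K$. That term alone would suggest that further redundancy is free. However, when $c_t>c_0$ and $n\ge n_0$, it is asymptotically equivalent to $D_t(n)$ if and only if $(\ln n)/K\to\infty$.

For the joint-type error with $n\ge n_0$, we have $nD_{r1}(n)\sim\eta K\ln(n/K)$. The relevant quantity is therefore the sample size per dimension.

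**Example 4.** Let $K^*=1$, $M=4$, $a_1^*=1/2$, $b^*_{0m}=0.1$ and $b^*_{1m}=0.9$. Then $d_0\approx0.833$, $d_1\approx1.472$ and $\lambda_1-\lambda_0=8$. To leading order, the transition points are $0.68\,\eta K\ln K$ and $1.20\,\eta K\ln K$. Since $\kappa(q_0)=0.1296$ and $\kappa(q_1)=0.0016$, the bounds (5) give $c_1-c_0>0.87\eta$.

### 3.3 Extension to General Components

The critical size does not rely on binary observations. Let $f(x|b)$ be any family of densities, and let the $b_y$ be independent with a common prior. Let $u(x)$ be the prior mean of $f(x|b)$, and put $d_t=E\ln\{q(x|s)/u(x)\}$. We use two conditions.

* **(A1)** There is a function $\Psi\ge1$ with $f(x|b)\le\Psi(x)u(x)$ for all $b$. The functions $\ln\Psi(x)$ and $\ln\{q(x|s)/u(x)\}$ are integrable under $q$.
* **(A2)** Every Kullback–Leibler neighborhood of every true component $f(\cdot|b^*_y)$ has positive prior probability.

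They hold for the model of Section 2. They also hold for Gaussian components with a known covariance and a Gaussian prior on the mean.

**Theorem 5.** *Assume (A1) and (A2). Let $n,K\to\infty$ with $n/(K\ln K)\to\tau\in[0,\infty]$. Then $F_t(n)/n\to\min\{d_t,\eta/\tau\}$, and*
$$D_t(n)\to\min\{d_t,\eta/\tau\}-\min\{d_0,\eta/\tau\},\qquad D_{r1}(n)\to\max\{\eta/\tau-d_0,\,0\}.$$
*If $d_t>d_0>0$, each of these errors tends to zero if and only if $\tau\ge\eta/d_0$.*

## 4 Proofs of the Theorems

We first study the cost function and the prior mass near $u$ and $q_t$. The theorems are then derived from these estimates.

### 4.1 Properties of the Cost

For a positive affine function $\ell$ and $p,p'\in\Delta$,
$$\ell(p)\ge\kappa(p)\ell(u),\qquad \ell(p')\le\ell(p)+2^M|p-p'|\,\ell(u).\tag{6}$$
The first inequality holds because $p=\kappa(p)u+(1-\kappa(p))\tilde p$ for some $\tilde p\in\Delta$. The second follows by evaluating $\ell$ at $u+(p-p')/(2^M|p-p'|)\in\Delta$.

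Write $I_\circ$ for $I_\nu$ when $j=0$, that is, when $\omega_\nu=\mathbf f$.

**Lemma 6.**

*(a) We have $0\le I_\circ(v)\le I_\nu(v)\le-\eta\ln\kappa(v)$. The function $I_\circ$ is lower semicontinuous, vanishes only at $u$, and tends to infinity as $\kappa(v)\to0$.*

*(b) Let $\nu,\nu'$ be cores on the same cells, and put $\delta=|v-v'|+\|\nu-\nu'\|_1$. If $\kappa(v')>0$, then*
$$I_{\nu'}(v')\le I_\nu(v)+\eta\ln\{1+2^M\delta/\kappa(v')\}.$$

*(c) The bounds (5) hold.*

*(d) Let $p_i\to p$ with $0<\kappa(p)<1$, and let $(\nu_i,h_i,\theta_i,v_i)$ represent $p_i$ with costs bounded above. Then $\theta_i$, $1/\theta_i$ and $1/\kappa(v_i)$ are bounded. Moreover, $\gamma_t$ is lower semicontinuous at $p$.*

**(Proof):** (a) A constant $\ell$ shows that $I_\circ\ge0$. By convexity,
$$\ell(u)^{-\eta}\le E\,\ell(\omega_\nu)^{-\eta}\le E\,\ell(\mathbf f)^{-\eta}.$$
Together with (6), this gives the other inequalities. The function $I_\circ$ is a supremum of continuous functions, so it is lower semicontinuous.

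If $v\ne u$, take $\ell(p)=1-\delta\langle v-u,p-v\rangle$ with small $\delta>0$. Then $\ell(v)=1$ and $E\,\ell(\mathbf f)^{-\eta}=1-\eta\delta\|v-u\|_2^2+O(\delta^2)<1$, so $I_\circ(v)>0$.

If $v(x|s)\le\delta$, take $\ell(p)=p(x|s)+\delta$. This gives
$$e^{-I_\circ(v)}\le E\Big[\Big(\frac{2\delta}{\mathbf f(x|s)+\delta}\Big)^\eta\Big],$$
which tends to zero with $\delta$ by dominated convergence.

(b) Construct $\omega_\nu$ and $\omega_{\nu'}$ from the same $\mathbf f_z$. Given $\ell$, put $\tilde\ell=\ell+2^M\|\nu-\nu'\|_1\ell(u)$. By (6),
$$\ell(\omega_{\nu'})\le\tilde\ell(\omega_\nu),\qquad\tilde\ell(v)\le\{1+2^M\delta/\kappa(v')\}\ell(v').$$
Substitution into (3) proves the claim.

(c) Equation (4) implies $\kappa(p)\ge1-(1+\theta)e^{-\theta}$. Hence $\theta\le\theta_+(p)$, which gives the lower bound.

For the upper bound, note that $p=T(\theta_-,\tilde p,u)$. With the uniform core on $2^j$ cells, we can choose averages $h_j$ of vertices such that $h_j\to\tilde p$. Then $v_j=u+(\tilde p-h_j)/\theta_-$ tends to $u$ and completes a representation of $p$ for large $j$. By (a), its cost tends to $-\eta\ln\theta_-$.

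(d) We have $\theta_i\le\theta_+(p_i)$ for large $i$, so $\theta_i$ is bounded. The bound on the costs then bounds both $1/\theta_i$ and $I_{\nu_i}(v_i)$. By (a), it also bounds $1/\kappa(v_i)$.

For large $i$, replacing $v_i$ by $v_i+(p-p_i)e^{\theta_i}/\theta_i$ gives a representation of $p$. By (b), the cost increases by at most $o(1)$. This proves lower semicontinuity. **(End of Proof)**

### 4.2 The Prior Distribution of the Conditional Table

Put $R=K-t$, and number the nodes that are summed out as $1,\dots,R$. Under the prior, the table $(p(x|s,w))_{x,s}$ is
$$P=\sum_{z\in\{0,1\}^R}\pi_z(a)\,\mathbf f_z.$$
Replacing $a_k$ by $\min\{a_k,1-a_k\}$ only permutes the cells, so it does not change the law of $P$. We therefore take the $a_k$ to be independent on $(0,1/2)$ with density
$$\beta\,a^{\eta-1}(1-a)^{\eta-1},\qquad\beta=2/B(\eta,\eta).$$
Let $\Omega$ be the event $\sum_ka_k\le4\ln R$.

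**Lemma 7.** *For large $R$, $\Pr(\Omega)\le\exp(-\eta R\ln R+CR\ln\ln R)$. Outside $\Omega$, we have $\max_z\pi_z(a)\le R^{-4}$ and*
$$\Pr(|P-u|>1/R\mid a)\le Ce^{-2R^2}.$$

**(Proof):** The density of $a_k$ is at most $Ca^{\eta-1}$. Dirichlet's integral then gives $\Pr(\Omega)\le C^R(4\ln R)^{\eta R}/\Gamma(\eta R+1)$, and Stirling's formula gives the first claim. Next,
$$\sum_z\pi_z^2\le\max_z\pi_z=\prod_k(1-a_k)\le e^{-\sum_ka_k}.$$
The last claim is Hoeffding's inequality [8], applied to each entry of $P$. **(End of Proof)**

The next lemma explains the function $I_\nu$. Its upper bound holds for every $m$ and every core. This is needed because the core will grow with $R$.

**Lemma 8.** *Let $V=\sum_{k=1}^m\rho_k\omega_k$, where $\rho\sim\mathrm{Dirichlet}(\eta,\dots,\eta)$ and the $\omega_k$ are independent copies of $\omega_\nu$, independent of $\rho$.*

*(a) For $v_0\in\Delta$, $\epsilon>0$ and $v=(v_0+\epsilon u)/(1+\epsilon)$,*
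$$\Pr(|V-v_0|\le2^{-M}\epsilon)\le(1+\epsilon)^{m\eta}e^{-mI_\nu(v)}.$$

*(b) Fix $\nu$, a table $v$ with $\kappa(v)>0$, and $\sigma,\delta>0$. There is a constant $C$ such that, for all large $m$,*
$$\Pr\big(|V-v|\le\sigma,\ \max_k\rho_k\le C/m\big)\ge e^{-m(I_\nu(v)+\delta)}.$$

**(Proof):** Write $\rho_k=g_k/\sum_ig_i$ with independent $\mathrm{Gamma}(\eta,1)$ variables $g_k$. The sum $\sum_ig_i$ is independent of $\rho$.

(a) Computing $E\exp\{-\sum_kg_k(\ell(\omega_k)-1)\}$ in two ways gives the classical identity (cf. [1, 2])
$$E\,\ell(V)^{-m\eta}=\{E\,\ell(\omega_\nu)^{-\eta}\}^m.$$
On the stated event, (6) gives $\ell(V)\le(1+\epsilon)\ell(v)$. Apply Markov's inequality and optimize over $\ell$.

(b) Let $\Lambda$ be the logarithmic moment generating function of the vector $g_1\omega_1$, and let $\Lambda^*$ be its Legendre transform. Cramér's theorem [4, Corollary 6.1.6] states that, for an open ball $U$ centered at $\eta v$,
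$$\liminf_m\frac1m\ln\Pr\Big(\frac1m\sum_kg_k\omega_k\in U\Big)\ge-\Lambda^*(\eta v).$$

Suppose that $\Lambda(\xi)<\infty$, and put $\ell=1-\langle\xi,\cdot\rangle$. Then $\ell(\omega_\nu)>0$ almost surely and $\Lambda(\xi)=\ln E\,\ell(\omega_\nu)^{-\eta}$. The support of $\omega_\nu$ contains all vertices, so $\ell\ge0$ on $\Delta$. Using $\ell+\epsilon$ in (3), together with $1-r\le-\ln r$, we obtain
$$\eta\langle\xi,v\rangle-\Lambda(\xi)\le\eta\epsilon+I_\nu(v)$$
for every $\epsilon>0$. Hence $\Lambda^*(\eta v)\le I_\nu(v)$.

We can therefore choose a block length $m_0$ such that the mean of one block lies in $U$ with probability greater than $e^{-m_0(I_\nu(v)+\delta/2)}$. By monotone convergence, this remains true if all $g_k$ in the block are also required to be at most a large constant $\bar g$.

Impose these conditions on $\lfloor m/m_0\rfloor$ disjoint blocks, and require $g_k\le\bar g$ for the remaining terms. For large $m$, this event has at least the claimed probability. On it, $m^{-1}\sum_kg_k\omega_k$ is within $O(1/m)$ of the convex set $U$. Summing over $x$ shows that $m^{-1}\sum_kg_k$ is close to $\eta$. If $U$ is small enough, both conditions in (b) follow. **(End of Proof)**

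Uniformity in $n$ requires estimates on arbitrarily small balls. For these, we use a density bound.

**Lemma 9.** *There is an integer $i_0$ with the following property. If $r_1,\dots,r_{i_0}\ge r>0$, then $\sum_{i\le i_0}r_i(\mathbf f_i-u)$ has a density bounded by $Cr^{-N}$ on the $N$-dimensional linear space parallel to $\Delta$.*

**(Proof):** Put $\sigma=\min\{\eta_2,1\}/2$, and let $b_1\sim\mathrm{Beta}(\eta_2,\eta_2)$. For real $Q$ and $Q'$,
$$E|b_1Q+Q'|^{-\sigma}\le C\max\{|Q|,|Q'|\}^{-\sigma},\qquad|Ee^{\mathrm ib_1Q}|\le C|Q|^{-\sigma}.\tag{7}$$
The first bound holds because an interval of length $l$ has probability at most $Cl^{2\sigma}$. For the second, remove intervals of length $1/|Q|$ at both ends of $[0,1]$ and integrate by parts. By induction on the number of variables, the first bound gives $E|Q(b)|^{-\sigma}\le C\|Q\|^{-\sigma}$ for a multi-affine polynomial $Q$ with largest absolute coefficient $\|Q\|$.

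For $\xi$ parallel to $\Delta$, the polynomial $\langle\xi,\mathbf f(b)\rangle$ is multi-affine. It is constant only if $\xi=0$, because $\mathbf f$ attains all vertices. Hence some nonconstant monomial has a coefficient of size at least $|\xi|/C$. Choose a variable $b_1$ in this monomial, and write the polynomial as $b_1Q+Q'$. Integrating over $b_1$ first, we find
$$|Ee^{\mathrm i\langle\xi,\mathbf f\rangle}|\le C(1+|\xi|)^{-\sigma}.$$
For $i_0>N/\sigma$, Fourier inversion bounds the density by $C\int(1+r|\xi|)^{-i_0\sigma}d\xi\le Cr^{-N}$. **(End of Proof)**

The following lemma is the main estimate. Put $A=\eta R\ln R+c_tR$.

**Lemma 10.** *For every $\delta>0$, there are $\epsilon_0>0$ and $R_0$ such that, for all $R\ge R_0$ and $0<\epsilon\le\epsilon_0$,*
$$\epsilon^Ne^{-A-\delta R}\le\Pr(|P-q_t|\le\epsilon)\le\epsilon^Ne^{-A+\delta R}.$$

**(Proof):** *Step 1: decomposition.* Let $J$ be a set of at most $4R^{2/3}\ln R$ nodes, and put $m=R-|J|$. Write a cell as $(z,z')$, where $z$ is its part on $J$, and let $e_k$ denote a unit vector. Define
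$$\hat\nu=\pi(a_J),\qquad\hat\theta=\sum_{k\notin J}a_k,\qquad\rho_k=a_k/\hat\theta,\qquad\varpi=\prod_{k\notin J}(1-a_k),$$
$$\hat h=\sum_z\hat\nu_z\mathbf f_{(z,0)},\qquad\omega_k=\sum_z\hat\nu_z\mathbf f_{(z,e_k)},\qquad V=\sum_{k\notin J}\rho_k\omega_k.$$
Sorting the cells by the number of ones in $z'$ gives
$$P-u=\varpi(\hat h-u)+\varpi\sum_{k\notin J}\frac{a_k}{1-a_k}(\omega_k-u)+W,\tag{8}$$
where $W$ is the centered contribution of the cells with at least two ones in $z'$.

Consider the region
$$\max_{k\notin J}a_k\le R^{-2/3},\qquad\hat\theta\le4\ln R.\tag{9}$$
There, $\varpi=e^{-\hat\theta}\{1+O(R^{-2/3}\ln R)\}$, and every cell in $W$ has weight at most $R^{-4/3}$. By (8) and Hoeffding's inequality, uniformly on (9),
$$P=T(\hat\theta,\hat h,V)+W+o(1),\qquad\Pr(|W|>R^{-1/12}\mid a)\le Ce^{-2R^{7/6}}.\tag{10}$$

The density of $(a_k)_{k\notin J}$ is $\beta^m\varpi^{\eta-1}\prod a_k^{\eta-1}$, and $|\ln\varpi|=O(\ln R)$ on (9). Stirling's formula gives
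$$\frac{\beta^m\Gamma(\eta)^m}{\Gamma(m\eta)}=e^{-\eta R\ln R-c_*R+o(R)}.$$
Thus, on (9), the law of $(\hat\theta,\rho)$ is
$$e^{-\eta R\ln R-c_*R+o(R)}\;\hat\theta^{\,m\eta-1}d\hat\theta\;\mathrm{Dirichlet}(d\rho),\tag{11}$$
with a uniform $o(R)$.

*Step 2: upper bound for a fixed radius.* Fix a small $\epsilon<|q_t-u|$, and put
$$\gamma^\epsilon=\inf\{\gamma_t(p):p\in\Delta,\ |p-q_t|\le4\epsilon\}.$$
By Lemma 7, the event $|P-q_t|\le\epsilon$ has probability at most $Ce^{-2R^2}$ outside $\Omega$. On $\Omega$, the set $J=\{k:a_k>R^{-2/3}\}$ has the size required in Step 1, and (9) holds. There are only $e^{o(R)}$ such sets, so we may fix $J$. By (10), we may also discard the event $|W|>R^{-1/12}$.

Condition on $a_J$ and on the tables $\mathbf f_{(z,0)}$. Take a finite $2^{-M}\epsilon$-net of $\Delta$. For each net point $v_0$, define $v$ as in Lemma 8(a). If $|V-v_0|\le2^{-M}\epsilon$ and $|P-q_t|\le\epsilon$, then (10) gives
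$$|T(\hat\theta,\hat h,v)-q_t|\le4\epsilon$$
for large $R$. Every $\hat\theta$ satisfying this inequality obeys $\hat\theta^{\eta}e^{-I_{\hat\nu}(v)}\le e^{-\gamma^\epsilon}$, by the definition of $\gamma^\epsilon$. Since $I_{\hat\nu}\ge0$, it follows that
$$\hat\theta^{\,m\eta-1}e^{-mI_{\hat\nu}(v)}\le\hat\theta^{\,\eta-1}e^{-(m-1)\gamma^\epsilon}.$$

Integrate (11) over $\rho$ by Lemma 8(a), integrate over $\hat\theta\le4\ln R$, and sum over the net. The result is
$$\Pr(|P-q_t|\le\epsilon)\le\exp\{-\eta R\ln R-(c_*+\gamma^\epsilon-\eta\epsilon)R+o(R)\}.\tag{12}$$
By Lemma 6(d), $\gamma^\epsilon\to\gamma_t(q_t)$ as $\epsilon\to0$.

*Step 3: upper bound for all smaller radii.* Choose $\epsilon_0<|q_t-u|/2$ so small that (12), with radius $2\epsilon_0$, is at most $e^{-A+\delta R/2}$ for large $R$. Fix an integer $i_1\ge i_0/\epsilon_0$.

Rank the cells by decreasing weight, and select those of ranks $i_1+1,\dots,i_1+i_0$. Their total weight is at most $\epsilon_0$. Let $\bar a$ be the $(i_0+i_1)$th largest of the $a_k$. The cell $e_k$ has weight at least $\pi_0(a)a_k$, so every selected cell has weight at least $r=\pi_0(a)\bar a$.

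Condition on $a$ and on the tables of the unselected cells. For $\epsilon\le\epsilon_0$, Lemma 9 bounds the conditional probability of $|P-q_t|\le\epsilon$ by $C(\epsilon/r)^N$. This probability is zero unless $|P-q_t|\le2\epsilon_0$ for all values of the selected tables. Therefore
$$\Pr(|P-q_t|\le\epsilon)\le C\epsilon^N\,E\big[r^{-N};\ |P-q_t|\le2\epsilon_0\big].$$

We split the expectation into three parts, noting that always $\pi_0(a)\ge2^{-R}$.

* Suppose $\bar a\le R^{-2}$. We have $\Pr(\bar a\le l)\le2^R(Cl^\eta)^{R-i_0-i_1+1}$. Summing over dyadic ranges of $\bar a$ bounds this part by $e^{O(R)}R^{-2\eta R}$.
* Suppose $\bar a>R^{-2}$ and $\Omega$ fails. Lemma 7 bounds this part by $e^{O(R)-2R^2}$.
* Suppose $\bar a>R^{-2}$ and $\Omega$ holds. Then $\pi_0(a)\ge e^{-2\sum a_k}\ge R^{-8}$, so this part is at most $R^{10N}e^{-A+\delta R/2}$.

This proves the upper bound of the lemma.

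*Step 4: lower bound.* Choose a representation $(\nu,h,\theta,v)$ of $q_t$ with cost less than $\gamma_t(q_t)+\delta/3$. By Lemma 6(a), $\kappa(v)>0$. After permuting cells, we may write $\nu=\pi(a^\circ)$ with $a^\circ\in[0,1/2]^j$. Appending zeros to $a^\circ$, we may assume $2^j\ge N$.

The partial derivatives of $\mathbf f$, taken over all points, span the space parallel to $\Delta$, because $\mathbf f$ attains all vertices. Hence, when all $\nu_z$ are positive, the polynomial map $(b_z)\mapsto\sum_z\nu_z\mathbf f(b_z)$ has rank $N$ at some point, and therefore on a dense set.

Move $a^\circ$ slightly into $(0,1/2)^j$, move $(b_z)$ slightly to an interior point of rank $N$, and adjust $v$ to preserve (4). By Lemma 6(b), the cost remains below $\gamma_t(q_t)+\delta/3$.

Apply Step 1 with $J=\{1,\dots,j\}$. The map $(a_J,(b_z))\mapsto(a_J,\hat h)$ is a submersion at the chosen point, and the prior density is positive and continuous there. Thus there is $r_0>0$ such that, given any $a_J$ with $|a_J-a^\circ|\le r_0$, the law of $\hat h$ dominates a fixed positive multiple of Lebesgue measure on $\{|\hat h-h|\le r_0\}$.

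Let $0<\sigma<r_0$, and let $V^\circ$ be $V$ computed with $\nu$ in place of $\hat\nu$. Let $\mathcal E$ be the event
$$|a_J-a^\circ|\le\sigma,\quad\theta\le\hat\theta\le\theta+\sigma,\quad|V^\circ-v|\le\sigma,\quad\max_k\rho_k\le C/m,\quad|W|\le R^{-1/12},$$
where $C$ comes from Lemma 8(b) with $\delta/3$. For large $R$, this event implies (9). Given $a$, the variables $W$ and $V^\circ$ are independent. By (10), (11) and Lemma 8(b),
$$\Pr(\mathcal E)\ge e^{-A-2\delta R/3-o(R)}.$$

By (8), $P=\varpi\hat h+P'$, where neither $P'$ nor $\mathcal E$ involves the tables $\mathbf f_{(z,0)}$. On $\mathcal E$, the number $\varpi$ is bounded away from zero, and
$$\varpi h+P'=T(\hat\theta,h,V)+o(1)=q_t+O(\sigma)+o(1).$$
For small $\sigma$ and large $R$, the solution $h_0$ of $\varpi h_0+P'=q_t$ therefore satisfies $|h_0-h|\le r_0/2$. For $\epsilon\le r_0/2$, the event $|\hat h-h_0|\le\epsilon$ then has conditional probability at least $\epsilon^N/C$, and it implies $|P-q_t|\le\epsilon$. Decreasing $\epsilon_0$ if necessary completes the proof. **(End of Proof)**

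### 4.3 Proof of Theorem 1

The parameters of the target nodes are independent of $P$, and they form a regular Bernoulli model. Hence
$$F_t(n)=\frac t2\ln n+O(1)+G(n),\qquad G(n)=-E\ln Z,\qquad Z=E_P\prod_i\frac{P(x_i|s_i)}{q(x_i|s_i)},\tag{13}$$
where $E_P$ is the prior expectation and the $O(1)$ term does not depend on $K$. For real $n\ge1/2$, put
$$\bar G(n)=-\ln E_Pe^{-nH(P)},\qquad\Phi(n)=\min\Big\{d_tn,\ A+\frac N2\ln n\Big\}.$$
Comparing $G$ with $\bar G$ is a standard step [14]. Here we need a version that is uniform in $K$.

**Lemma 11.** *Uniformly in $n\ge1/2$, $\bar G(n)=\Phi(n)+o(R)$. For integers $n\ge1$ and $0<\delta\le1/2$,*
$$\bar G((1-\delta)n)-C\delta^{-2}\le G(n)\le\bar G(n).$$

**(Proof):** Fix $\delta>0$ and take a small $\epsilon_0$ as in Lemma 10. For large $R$ and $n>R^{3/2}$, we have $d_tn/2\ge A+\frac N2\ln n$. The first branch of $\Phi$ therefore matters only for $n\le R^{3/2}$.

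By Lemma 7, the event $|P-u|\le1/R$ has probability at least $1/2$. On it, $H(P)=d_t+O(1/R)$. Thus $\bar G(n)\le d_tn+o(R)$ for $n\le R^{3/2}$. Near $q_t$, we have $H(p)\le C|p-q_t|^2$. Lemma 10 with $\epsilon=\epsilon_0/\sqrt{2n}$ then gives
$$\bar G(n)\le A+\tfrac N2\ln n+\delta R+O(1).$$

For the opposite inequality, we use Pinsker's bound $H(p)\ge|p-q_t|^2/C$ and split $E_Pe^{-nH(P)}$ into three parts.

* The region $|P-u|\le1/R$ contributes at most $e^{-n(d_t-C/R)}\le e^{-\Phi(n)+o(R)}$.
* The region $|P-q_t|\le\epsilon_0$ contributes at most $Cn^{-N/2}e^{-A+\delta R}$, by Lemma 10 and integration over the radius.
* On the rest, $H\ge\epsilon_0^2/C$. By Lemma 7, it contributes at most $\exp\{-n\epsilon_0^2/C-A+CR\ln\ln R\}$. For large $R$, this is at most $e^{-d_tn}$ if $n\le R\sqrt{\ln R}$, and at most $n^{-N/2}e^{-A}$ otherwise.

Since $\delta$ is arbitrary, the first claim follows.

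The inequality $G\le\bar G$ is Jensen's inequality. For the remaining bound, let $\hat q$ be the empirical distribution of $(x,s)$, and put $\xi=\sqrt n\,\|\hat q-q\|_1$. Then $E\xi^2\le C$.

With $l=\ln\{q(x|s)/p(x|s)\}$, we have $H(p)=\sum q(x,s)(l+e^{-l}-1)$. Every term is nonnegative, so $|l|\le C_0(\sqrt H+H)$ for a constant $C_0$. The log-likelihood ratio $L(p)=-n\sum\hat q\,l$ therefore satisfies
$$L(p)\le-nH+C_0\xi\sqrt{nH}+C_0\xi\sqrt n\,H.$$

If $C_0\xi\le\delta\sqrt n/2$, then $L(p)\le-(1-\delta)nH(p)+C\xi^2/\delta$ for all $p$, and so
$$-\ln Z\ge\bar G((1-\delta)n)-C\xi^2/\delta.$$
The complementary event has probability at most $C/(\delta^2n)$. On it, we use $L(p)\le n\,\mathrm{KL}(\hat q\|q)\le C\xi^2$. Finally, convexity of $H$ gives $0\le\bar G(n)\le nE_PH(P)\le nEH(\mathbf f)\le Cn$. Taking expectations proves the claim. **(End of Proof)**

**(Proof of Theorem 1):** Take $\delta=R^{-1/3}$ in Lemma 11. The first branch of $\Phi$ attains the minimum only for $n=O(R\ln R)$, so
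$$0\le\Phi(n)-\Phi((1-\delta)n)\le C\delta R\ln R=o(R).$$
Thus $G(n)=\Phi(n)+o(R)$ uniformly in $n$. Substitute this into (13). We have $A=\eta K\ln K+c_tK+O(\ln K)$, and $\frac t2\ln n=O(\ln K)$ wherever the first branch matters. The theorem follows. **(End of Proof)**

### 4.4 Proof of Theorem 2

**(Proof):** For $0<a<1$, define
$$(\Pi_ap)(x|s)=(1-a)p(x|s,0)+a\,p(x|s,1).$$
The table $q_t$ does not depend on $a_t^*$, and $q_{t-1}=\Pi_{a_t^*}q_t$.

Let $(\nu,h,\theta,v)$ represent $q_t$. Add one node with probability $a$ to the core. Together with $\Pi_ah$, $\theta$ and $\Pi_av$, this gives a representation of $\Pi_aq_t$. The random table of the new core has the law of $\Pi_a\omega_\nu$. Its cost is therefore obtained by restricting the supremum in (3) to functions $\ell$ that factor through $\Pi_a$. This proves $c_{t-1}\le c_t$.

Suppose that equality holds for two values $a\ne a'$. Choose representations $(\nu_i,h_i,\theta_i,v_i)$ of $q_t$ whose costs tend to $\gamma_t(q_t)$. By Lemma 6(d), we may assume $\theta_i\to\theta>0$ and $v_i\to v$ with $\kappa(v)>0$. Write $I_i=I_{\nu_i}(v_i)$ and $\omega_i=\omega_{\nu_i}$. We first show that
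$$\liminf_iI_i\ge-\eta\ln\kappa(v).\tag{14}$$

By the assumed equalities, either restriction lowers $I_i$ by only $o(1)$. Hence there are positive affine functions $\ell_i$ and $\ell_i'$, factoring through $\Pi_a$ and $\Pi_{a'}$ respectively, such that $\ell_i(v_i)=\ell'_i(v_i)=1$ and
$$E\,\ell_i(\omega_i)^{-\eta}\le e^{-I_i}+o(1),\qquad E\,\ell'_i(\omega_i)^{-\eta}\le e^{-I_i}+o(1).$$
For their average, the corresponding expectation is at least $e^{-I_i}$. By (6), all these functions are uniformly bounded on $\Delta$. Since $r^{-\eta}$ is strongly convex on $(0,C]$, we obtain $E[(\ell_i-\ell'_i)(\omega_i)^2]\to0$. In particular,
$$\|\nu_i\|_2^2\;\mathrm{Var}\,(\ell_i-\ell'_i)(\mathbf f)\to0.$$
The variance is a positive definite quadratic form on affine functions modulo constants. After passing to a subsequence, one of the following cases occurs.

* Suppose $\|\nu_i\|_2\to0$. Then $\omega_i\to u$ in probability, so $\liminf I_i\ge\eta\ln\{\ell(u)/\ell(v)\}$ for every fixed positive $\ell$. Take $\ell(p)=p(x|s)+\epsilon$ at a smallest entry of $v$, and let $\epsilon\to0$. This gives (14).
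* Suppose $\ell_i-\ell'_i\to0$ modulo constants. The kernels of $\Pi_a$ and $\Pi_{a'}$ together span the space parallel to $\Delta$, so only constants factor through both maps. By finite dimensionality, $\ell_i\to1$ uniformly, and thus $I_i\to0$. Lemma 6(a) gives $v=u$, so (14) holds again.

It follows from (14) that $\gamma_t(q_t)\ge-\eta\ln\{\theta\kappa(v)\}$. On the other hand, (4) and $1+r\le e^r$ give
$$\kappa(q_t)\ge1-e^{-\theta}\{1+\theta(1-\kappa(v))\}\ge1-e^{-\theta\kappa(v)}.$$
Hence $\theta\kappa(v)\le\theta_-(q_t)$. The hypothesis of the theorem implies $\kappa(\Pi_aq_t)>\kappa(q_t)$. By (5),
$$\gamma_{t-1}(\Pi_aq_t)\le-\eta\ln\theta_-(\Pi_aq_t)<-\eta\ln\theta_-(q_t)\le\gamma_t(q_t),$$
which contradicts the assumed equality.

The hypothesis, like the condition $q_0\ne u$, fails only on a proper algebraic subset of the true parameters. Each $c_t$ is measurable by Lemma 6(d). Fubini's theorem gives the last statement. **(End of Proof)**

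### 4.5 Proof of Theorem 5

**(Proof):** Equation (13) holds for general components, so $F_t(n)=G(n)+o(n)$.

For the first upper bound, fix $0<\delta<1$. Restrict the original prior to parameters satisfying two conditions. The first is $a_k\le\delta/K$ for all $k>K^*$. The second is that the subnetwork in which the redundant nodes are zero has divergence less than $\delta$ from $q(x,y)$. By (A2), this set has prior mass at least $e^{-\eta K\ln K-O(K)}$. On it, the divergence from $q(x,s)$ to $p(x,s|w)$ is at most $\delta-\ln(1-\delta)$. Jensen's inequality gives
$$F_t(n)\le\eta K\ln K+O(K)+n\{\delta-\ln(1-\delta)\}.$$
Thus $\limsup F_t(n)/n\le\eta/\tau$. Since $F_t\ge0$, this settles the case $\tau=\infty$. From now on, let $\tau<\infty$, so that $n\le R^2$ eventually.

Let $z_1,\dots,z_n$ be the values of the nodes that are summed out. Under the prior, two of them coincide with probability $\{(\eta+1)/(2\eta+1)\}^R$. They are therefore all distinct with probability at least $1/2$. In that case, integrating over the components gives $\prod_iu(x_i)$. Hence $G(n)\le d_tn+\ln2$.

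For the lower bound, write $Z=Z'+Z''$, where $Z''$ is the contribution of $\Omega$. By Lemma 7, $EZ''\le\Pr(\Omega)\le e^{-A'}$, where $A'=(1+o(1))\eta K\ln K$.

Outside $\Omega$, the conditional probability that $z_i$ repeats an earlier value is at most $nR^{-4}\le R^{-2}$. For each repeated index, bound its component density by $\Psi(x_i)u(x_i)$. The remaining indices have independent components, which integrate to $u(x_i)$. Averaging successively over $z_n,\dots,z_1$ gives
$$\ln Z'\le U:=\sum_i\ln\frac{u(x_i)\{1+R^{-2}\Psi(x_i)\}}{q(x_i|s_i)}.$$
By (A1), the law of large numbers and dominated convergence, $E|U+d_tn|=o(n)$. Moreover,
$$\ln Z\le\ln2-\min\{d_tn,A'\}+|U+d_tn|+e^{A'}Z''.$$
Taking expectations gives $G(n)\ge\min\{d_tn,A'\}-o(n)$. This proves the limit of $F_t(n)/n$.

Equation (2) also holds for general components. The restriction argument above gives $0\le F^*(n)=o(n)$, so $F_C(n)/n\to\eta/\tau$. The limits of the errors follow from (1). **(End of Proof)**

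## 5 Discussion

We now interpret the phases and then examine the role of label symmetry.

### 5.1 Phase Transition in the Sample Size

The transition considered in [15] occurs as the hyperparameter varies. The transition in Theorem 1 occurs as data accumulate, and it exists for every $\eta$.

The first branch, $d_tn$, is the cost of giving every data point its own latent vector. No component is shared, so nothing learned from one point applies to another. To leave this phase, almost all nodes must become nearly constant together, which costs $\eta\ln K$ per node to leading order. Labeled data pay this cost sooner than unlabeled data when $d_t>d_0$. The middle regime of Corollary 3 is the interval in which only the labeled data have paid it.

For the second branch, [15] describes two ways of treating a redundant node: eliminating it, or replicating the components across its values. Equation (4) describes a third way. Most nodes take their rare value with probability of order $1/K$, however large $n$ is. The number of rare values in one latent vector is then approximately Poisson with mean $\theta$.

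* Vectors with no rare value occupy the cells of the core. Their contribution $h$ can be adjusted at a cost negligible on the scale $K$.
* Vectors with one rare value occupy order $K$ cells. Moving their average to $v$ costs $KI_\nu(v)$.
* Vectors with more rare values are so numerous that their average stays at $u$.

Unlabeled data constrain only the mixture $q(x)$. Labeled data constrain every conditional distribution $q(x|s)$. The difference between the two optimal costs is $(c_t-c_0)K$.

### 5.2 Symmetry and the Meaning of the Error

The linear term cannot be explained by label symmetry. There are at most $(2K)^t$ ways to select and orient $t$ target nodes, and all give $S^n$ the same probability. Summing over them would change $nD_t(n)$ by only $O(\ln K)$.

The errors measure divergence per data point. Their convergence to zero does not imply that the posterior concentrates on the true conditional distribution of the labels. Indeed, for fixed $M$ and large $K$, that distribution is not identifiable from $q(x)$. Corollary 3 measures the total discrepancy that remains.

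## 6 Conclusions

We determined the errors of Bayesian latent variable estimation in two-layered networks with many redundant dimensions, uniformly in the sample size. When the target is informative about the observation, the joint-type and marginal-type errors vanish at the same critical size, $(\eta/d_0)K\ln K$. Equivalently, $n$ data points tolerate about $(d_0/\eta)\,n/\ln n$ latent dimensions. Beyond that size, the marginal-type error is
$$D_t(n)=\frac{(c_t-c_0)K+(\lambda_t-\lambda_0)\ln n+o(K)}{n}.$$

The constants $c_t$ are given by a variational formula with explicit bounds. We proved $c_t>c_{t-1}$ for almost every true parameter, and we have not characterized the exceptions. Our analysis also keeps $M$ and the hyperparameters fixed. Letting $\eta$ decrease with $K$, as in the finite approximation of the Indian buffet process [5], would require a separate analysis.
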